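\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{rmk}[equation]{Remark}
\theoremstyle{plain}
\newtheorem{thm}[equation]{Theorem}
\newtheorem{prop}[equation]{Proposition}
\newtheorem{lem}[equation]{Lemma}
\newtheorem{cor}[equation]{Corollary}
\newcommand{\A}{\mathcal{A}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\FID}{$\boxplus$-infinitely divisible}
\newcommand{\hphi}{\widehat{\phi}}
\newcommand{\ts}[1]{\textsc{#1}}
\DeclareMathOperator{\NC}{NC}
\DeclareMathOperator{\sgn}{sgn}

\title{The Second Signature Component of the Free Brownian Bridge is not Freely Infinitely Divisible}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We prove that the second component of the signature of the free Brownian bridge is not freely infinitely divisible, contrary to an assertion of \ts{Ortmann}. A compactly supported freely infinitely divisible law can match its first thirteen moments but not its first fourteen, and it has no free convolution root of order eleven or more. Infinite divisibility also fails for the tensor L\'evy areas of free Brownian motion and of the bridge at every positive time, and for the laws whose even moments are the meander polynomials at a positive integer. The proofs rest on an enumeration of irreducible meandric systems of order at most nine by the lengths of their loops.
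\end{abstract}

\section{Introduction}

This note concerns the extent to which quadratic functionals of a free Brownian bridge are divisible with respect to free convolution.

In \cite{Ort}, \ts{Ortmann} expands a free Brownian bridge $\beta$ on $[0,2\pi]$ in a Fourier series whose coefficients are multiples of free standard semicirculars $\xi_n,\eta_n$. For the second component of the signature, in the sense of \ts{Capitaine--Donati-Martin} \cite{CDM}, this gives
\begin{align}\label{Eq:Z}
Z=\int_0^{2\pi}\beta\otimes\mathrm d\beta=\sum_{n=1}^\infty\frac1n\,(\xi_n\otimes\eta_n-\eta_n\otimes\xi_n).
\end{align}
He shows that the square norm and the commutator L\'evy area of the bridge are freely infinitely divisible, and states the same for $Z$. The argument for $Z$ treats the elementary tensors in (\ref{Eq:Z}) as free. That tensors of this kind are not free was observed by \ts{Makeenko--Pe} \cite[Appendix C]{MP}; see also \ts{Collins--Lamarre} \cite{CL}. This invalidates the argument but does not decide the statement, which to our knowledge has not been settled since.

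We show that the statement is false, and measure by how much. The number of initial moments that $Z$ can share with a compactly supported freely infinitely divisible law is exactly thirteen (Theorem~\ref{Thm:Bridge}). Moreover the law of $Z$ is not an $N$-fold free convolution power for any $N\geq11$ (Theorem~\ref{Thm:Roots}).

Next we replace the coefficients $1/n$ by a square-summable sequence $a_1\geq a_2\geq\ldots\geq0$ with $a_1>0$. Infinite divisibility still fails if the coefficients much smaller than $a_1$ carry little weight, or if many coefficients are comparable with $a_1$; the two explicit conditions are given in Theorem~\ref{Thm:Area}. The first covers every partial sum of (\ref{Eq:Z}), as well as the antisymmetric part of the second signature component of free Brownian motion and of the bridge at every positive time.

Finally we consider $\sum_{i=1}^d s_i\otimes s_i$ for free standard semicirculars $s_i$. Its even moments are the meander polynomials at $d$, see \ts{Nica} \cite[Section 5]{Nica}, and after normalisation it tends to a semicircular as $d\to\infty$, see \ts{Lancien--Oliveira Santos--Youssef} \cite{LSY}. We prove that it is not freely infinitely divisible for any $d\geq1$ (Theorem~\ref{Thm:Meander}).

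Refuting free infinite divisibility by a Hankel form in the cumulants is a standard method, used for example by \ts{Hasebe} \cite[Section 5.3]{Has}. Here the cumulants count the irreducible meandric systems of \ts{Lando--Zvonkin} \cite{LZ}, with weights depending on the lengths of all loops. We find them up to order eighteen from the table of meander numbers of \ts{Di Francesco--Golinelli--Guitter} \cite{DGG} and a signed version of the Catalan sums of \ts{F\'eray--Th\'evenin} \cite{FT} and \ts{Bostan--F\'eray--Th\'evenin} \cite{BFT}. That table is the only computer enumeration on which we rely.

\section{Free Probability and Tensor Products}

We collect the facts needed later. General references are \cite{NS,VDN}.

\subsection{Cumulants and Divisibility}

Let $\A$ be a von Neumann algebra with a faithful normal tracial state $\phi$, and equip the von Neumann tensor product $\A\otimes\A$ with $\hphi=\phi\otimes\phi$. As in \cite{Ort}, all laws are compactly supported. For a law $\mu$ we write $k_n(\mu)$ for the free cumulants, $G_\mu(z)=\int(z-x)^{-1}\mu(\mathrm dx)$ and $F_\mu=1/G_\mu$. Near infinity,
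\begin{align}\label{Eq:F}
z=F_\mu(z)+\sum_{n\geq1}k_n(\mu)F_\mu(z)^{1-n}.
\end{align}

\begin{thm}[{\cite[Theorem 13.16 and Corollary 14.13]{NS}}]\label{Thm:NS}\leavevmode
\begin{enumerate}
\item A law $\mu$ is \FID\ if and only if there is a finite positive compactly supported measure $\sigma$ with $k_{n+2}(\mu)=\int x^n\sigma(\mathrm dx)$ for all $n\geq0$. Every such $\sigma$ arises from a centred law.
\item For every law $\mu$ and real $t\geq1$ there is a law with cumulants $t\,k_n(\mu)$.
\end{enumerate}
\end{thm}

\noindent For a real polynomial $P$ with $P(t)^2=\sum_j\gamma_jt^j$ put $\Lambda_\mu(P)=\sum_j\gamma_jk_{2j+2}(\mu)$. If $\mu$ is \FID\ then
\begin{align}\label{Eq:Test}
\Lambda_\mu(P)=\int P(x^2)^2\,\sigma(\mathrm dx)\geq0.
\end{align}
We use the same notation and terminology for a self-adjoint variable as for its law.

\subsection{Tensor Sums and Meanders}

Let each of $(s_i)$ and $(s_i')$ be a free family of standard semicirculars; no relation between the two families is assumed. For a real square-summable sequence $(b_i)$ put
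\begin{align}\label{Eq:Y}
Y=\sum_i b_i\,s_i\otimes s_i',\qquad p_r=\sum_i b_i^{2r}.
\end{align}
Realise $s_i=\ell_i+\ell_i^*$ with creation operators, so that $\ell_i^*\ell_j=\delta_{ij}$. For finite sums this gives
\begin{align}\label{Eq:Norm}
\|Y\|\leq2\Big\|\sum_i b_i^2(s_i')^2\Big\|^{1/2}\leq4\sqrt{p_1},
\end{align}
so the series always converges in norm. The variable $Z$ has the form (\ref{Eq:Y}) with $(s_i)=(\xi_1,\eta_1,\xi_2,\eta_2,\ldots)$, $(s_i')=(\eta_1,-\xi_1,\eta_2,-\xi_2,\ldots)$ and $p_r=2\zeta(2r)$.

A \emph{meandric system} of order $n$ is a pair $(\pi,\pi')$ of non-crossing pairings of $\{1,\ldots,2n\}$. Place the points on the equator of a sphere and draw $\pi$ and $\pi'$ in the two hemispheres. The arcs form disjoint \emph{loops}, and a loop through $2r$ points has \emph{order} $r$. A system with one loop is a \emph{meander}. A system is \emph{irreducible} if no proper non-empty interval is a union of loops. This property is invariant under rotation, and is equivalent to the join of $\pi$ and $\pi'$ in the lattice $\NC(2n)$ of non-crossing partitions having one block \cite[Proposition 3.4]{Nica}.

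For a single tensor the next proposition is \cite[Proposition 4.11]{Ort} and \cite[Theorem 1.2]{Nica}.

\begin{prop}\label{Thm:Cum}
The odd cumulants of $Y$ vanish, and
\begin{align*}
k_{2n}(Y)=\sum_{\substack{\text{irreducible systems}\\ \text{of order }n}}\ \prod_{\text{loops }L}p_{\mathrm{order}(L)}.
\end{align*}
\end{prop}
\begin{proof}
By (\ref{Eq:Norm}) it suffices to treat finite sums. Expand a moment of $Y$ and apply the free Wick formula in each tensor factor. Odd moments vanish. In $\hphi(Y^{2n})$ a pair $(\pi,\pi')$ contributes for those choices of indices that are constant on each loop, so its total contribution is $\prod_Lp_{\mathrm{order}(L)}$. The systems with a given join $\tau\in\NC(2n)$ correspond bijectively to the choices of an irreducible system on each block of $\tau$, and the weight factorises over the blocks. The stated numbers therefore satisfy the moment-cumulant relations.
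\end{proof}

\section{Irreducible Systems of Small Order}

In this section we evaluate the sum in Proposition~\ref{Thm:Cum} for $n\leq9$. The \emph{type} of a system is the partition of $n$ formed by the orders of its loops. If $\{i,j\}$ is a loop and $i<j$, then $[i,j]$ and $[i+1,j-1]$ are unions of loops. Hence the type of an irreducible system of order $n\geq2$ has no part equal to $1$. In particular there are at most four loops when $n\leq9$.

\subsection{The Number of Loops}

The numbers of all systems of order $n$ with $j$ loops are, by \cite[Table I]{DGG},
\begin{center}\small
\begin{tabular}{c|rrrrrrrrr}
$j\backslash n$&1&2&3&4&5&6&7&8&9\\\hline
1&1&2&8&42&262&1828&13820&110954&933458\\
2&&2&12&84&640&5236&45164&406012&3772008\\
3&&&5&56&580&5894&60312&624240&6540510\\
4&&&&14&240&3344&42840&529104&6413784
\end{tabular}
\end{center}
Give each loop weight $d$. Let $M_d(x)$ and $I_d(u)=1+\sum_nq_n(d)u^n$ be the generating series, by order, of all systems and of the irreducible ones, both with constant term $1$. A non-empty system consists of the irreducible system on the block of the join containing $1$, with an arbitrary system inserted after each of its points. Thus, as in \cite{LZ},
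\begin{align}\label{Eq:Subst}
M_d(x)=I_d(u),\qquad u=xM_d(x)^2,\qquad x=u/I_d(u)^2.
\end{align}
Lagrange inversion gives $q_n(d)=-\frac1{2n-1}[x^n]M_d(x)^{1-2n}$. For $n\leq9$ we may calculate modulo $d^5$, and obtain
\begin{align}\label{Eq:q}
\begin{split}
q_1&=d,\quad q_2=2d,\quad q_3=8d,\quad q_4=42d+4d^2,\quad q_5=262d+60d^2,\\
q_6&=1828d+700d^2+18d^3,\qquad q_7=13820d+7532d^2+518d^3,\\
q_8&=110954d+78748d^2+9680d^3+112d^4,\\
q_9&=933458d+816012d^2+150318d^3+4836d^4.
\end{split}
\end{align}

\subsection{Marking a Loop}

From $n=6$ onwards the number of loops no longer determines the type. For $\eps=\pm1$ we therefore introduce
\begin{align*}
N_r^\eps(n)=\sum_{\substack{\text{irreducible systems}\\ \text{of order }n}}\eps^{\#\text{loops}-1}\;\#\{\text{loops of order }r\}.
\end{align*}
Define $C_0^\eps=1$ and $C_m^\eps=\sum_{j=0}^{m-1}\eps^jC_j^\eps C_{m-1-j}^\eps$. The $C_m^+$ are the Catalan numbers, and $C_0^-,\ldots,C_7^-$ are $1,1,0,-1,0,2,0,-5$. To a tree $T$ with edges $e$ and vertices $v$ associate the series
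\begin{align}\label{Eq:Tree}
W_T^\eps(x)=\sum_{(m_e)\geq0}(\eps x)^{\sum_em_e}\prod_vC^\eps_{m(v)},\qquad m(v)=\sum_{e\ni v}m_e.
\end{align}
Write $A_\eps$, $B_\eps$ and $S_\eps$ for the series of the path with two edges, the path with three edges and the star with three edges.

For $\eps=1$ the decomposition into trees in the next proof is that of \cite{FT} and \cite[Section 2]{BFT}. The solvability of loop weight $-1$ goes back to \cite[Section 6]{DGG}.

\begin{lem}\label{Thm:Marked}
With $x=u/I_\eps(u)^2$ we have
\begin{align*}
N_2^\eps(n)=n\,[u^n]\,x^2A_\eps(x)^2,\qquad
N_3^\eps(n)=\frac n3\,[u^n]\,x^3\big(6B_\eps(x)^2+2S_\eps(x)^2\big).
\end{align*}
\end{lem}
\begin{proof}
Let $E_r(x)$ be the generating series of all systems in which the loop through $1$ has order $r$, each other loop having weight $\eps$. By rotation invariance the irreducible ones of order $n$ have total weight $\frac rnN_r^\eps(n)$. The decomposition leading to (\ref{Eq:Subst}) then gives
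\begin{align}\label{Eq:Er}
E_r(x)=\sum_n\frac rnN_r^\eps(n)\,u^n.
\end{align}

We compute $E_r$ in a second way. Erasing the other loops leaves a meander of order $r$. Its points cut the equator into $2r$ gaps, of which $r$ lie on each side of the loop. The loop and the equator cut the sphere into faces. With faces as vertices and gaps as edges we obtain two trees $T,T'$ with $r$ edges each, one for each side of the loop.

To restore the other loops we insert points in the gaps and choose, in every face, a non-crossing pairing of the inserted points on its boundary. Each face must see an even number of these. Removing leaves successively shows that each gap $e$ contains an even number $2m_e$. For $\eps=1$ the completions therefore have generating series $W_T^\eps W_{T'}^\eps$.

The same holds for $\eps=-1$. Group the inserted points of each gap into consecutive couples, and let $m=\sum_e m_e$ be the number of couples. Every new arc joins the first point of some couple to the second point of some couple. So the two hemispheres define permutations $\alpha,\alpha'$ of the couples, and the new loops correspond to the cycles of $\alpha^{-1}\alpha'$. Their weight is thus $(-1)^m\sgn\alpha\sgn\alpha'$, and the signs factorise over the faces. In a face with $l$ couples the signs sum to $C_l^-$. Indeed, if the first arc joins the points $1$ and $2j+2$, then the sign is $(-1)^j$ times the product of the signs of the pairings inside and after this arc.

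Hence $E_r=x^r\sum W_T^\eps W_{T'}^\eps$, summed over the meanders of order $r$. There are two meanders of order $2$, so $E_2=2x^2A_\eps^2$. For $r=3$, a face of degree three occurs only for the pairings $(12)(34)(56)$ and $(23)(45)(61)$. Each of these shares an arc with each of the three remaining pairings, so they form meanders only with one another. These two meanders have two faces of degree three, and both their trees are stars. For the other six meanders both trees are paths. Thus $E_3=x^3(6B_\eps^2+2S_\eps^2)$, and the result follows from (\ref{Eq:Er}).
\end{proof}

\subsection{The First Eighteen Cumulants}

\begin{prop}\label{Thm:Table}
The cumulants of the variable $Y$ in (\ref{Eq:Y}) satisfy $k_2=p_1$, $k_4=2p_2$, $k_6=8p_3$ and
\begin{align*}
k_8&=42p_4+4p_2^2,\\
k_{10}&=262p_5+60p_3p_2,\\
k_{12}&=1828p_6+468p_4p_2+232p_3^2+18p_2^3,\\
k_{14}&=13820p_7+3864p_5p_2+3668p_4p_3+518p_3p_2^2,\\
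k_{16}&=110954p_8+33568p_6p_2+30560p_5p_3+14620p_4^2\\
&\qquad+4880p_4p_2^2+4800p_3^2p_2+112p_2^4,\\
k_{18}&=933458p_9+303732p_7p_2+267156p_6p_3+245124p_5p_4\\
&\qquad+47286p_5p_2^2+88596p_4p_3p_2+14436p_3^3+4836p_3p_2^3.
\end{align*}
\end{prop}
\begin{proof}
For $n\leq5$ the formula for $k_{2n}$ can be read from (\ref{Eq:q}). Equations (\ref{Eq:q}) and (\ref{Eq:Tree}) give the following coefficients.
\begin{center}\small
\begin{tabular}{l|rrrrrrrr}
degree&0&1&2&3&4&5&6&7\\\hline
$I_+^{-2}$&1&$-2$&$-1$&$-8$&$-51$&$-382$&$-3157$&$-27980$\\
$A_+$&1&2&10&70&588&5544&56628&613470\\
$B_+$&1&3&17&127&1111&10772&112305&\\
$S_+$&1&3&18&140&1260&12474&132132&\\\hline
$I_-^{-2}$&1&2&7&32&165&918&5371&32588\\
$A_-$&1&$-2$&0&$-2$&0&$-8$&0&$-50$\\
$B_-$&1&$-3$&1&$-3$&3&$-12$&17&\\
$S_-$&1&$-3$&0&$-2$&0&$-6$&0&
\end{tabular}
\end{center}
Substitution in Lemma~\ref{Thm:Marked} yields
\begin{center}\small
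\begin{tabular}{c|rrrr}
$n$&$N_2^+$&$N_2^-$&$N_3^+$&$N_3^-$\\\hline
6&522&$-414$&464&$-464$\\
7&4900&$-2828$&4186&$-3150$\\
8&48576&$-19456$&40160&$-20960$\\
9&501408&$-135072$&403896&$-140088$
\end{tabular}
\end{center}
Now $\frac12(N_r^+-N_r^-)$ counts the loops of order $r$ in irreducible systems with an even number of loops, and $\frac12(N_r^++N_r^-)$ does so for an odd number. Writing $[\lambda]$ for the number of irreducible systems of type $\lambda$, we get
\begin{gather*}
[4,2]=468,\qquad[5,2]=3864,\\
[6,2]+4\cdot112=34016,\qquad[5,3]=30560,\qquad2[3,3,2]=9600,\\
[7,2]+3\cdot4836=318240,\qquad[6,3]+4836=271992,\\
2[5,2,2]+[4,3,2]=183168,\qquad[4,3,2]+3[3,3,3]=131904.
\end{gather*}
Together with the totals for each number of loops in (\ref{Eq:q}), these equations determine every $[\lambda]$. The solution is the stated list of coefficients.
\end{proof}

\begin{rmk}
For the bridge we obtain $k_8(Z)=84\zeta(8)+16\zeta(4)^2=\frac{308}3\zeta(8)$, whereas \cite[Proposition 4.15]{Ort} gives $92\zeta(8)$. The discrepancy comes from the proof of \cite[Lemma 4.3]{Ort}, which uses $p(a\otimes b)=p(a)\otimes p(b)$ for general polynomials $p$.
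\end{rmk}

\section{The Signature of the Bridge}

Let $\mu_Z$ be the law of $Z$ and put $c_n=\frac12k_{2n}(Z)$. Proposition~\ref{Thm:Table} with $p_r=2\zeta(2r)$ gives the values below. The last column is defined in (\ref{Eq:Boolean}). All entries have relative error less than $10^{-6}$.
\begin{center}\small
\begin{tabular}{c|lll}
$n$&$\zeta(2n)$&$c_n$&$\tilde c_n$\\\hline
1&1.644934067&1.6449341&1.644934\\
2&1.082323234&2.1646465&2.656612\\
3&1.017343062&8.1387445&11.02262\\
4&1.004077356&51.542638&71.82762\\
5&1.000994575&394.39186&574.2853\\
6&1.000246087&3417.1547&5202.137\\
7&1.000061248&32156.303&51221.88\\
8&1.000015282&321053.81&535377.1\\
9&1.000003817&3351714.7&5852896
\end{tabular}
\end{center}

\subsection{The Fourteenth Moment}

\begin{thm}\label{Thm:Bridge}
No compactly supported \FID\ law has the same first fourteen moments as $Z$. In particular $Z$ is not \FID. There is such a law with the same first thirteen moments.
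\end{thm}
\begin{proof}
For $P(t)=t^3-16t^2+60t-28$ we have
\begin{align*}
\tfrac12\Lambda_Z(P)=784c_1-3360c_2+4496c_3-1976c_4+376c_5-32c_6+c_7.
\end{align*}
The tabulated values give $-141.3\ldots$, with a rounding error below $1$. This quantity depends only on the first fourteen moments, so (\ref{Eq:Test}) proves the first assertion.

Gaussian elimination in the matrices $H_0=(c_{i+j-1})_{i,j=1}^3$ and $H_1=(c_{i+j})_{i,j=1}^3$ gives the pivots $1.6\ldots$, $5.2\ldots$, $38.9\ldots$ and $2.1\ldots$, $20.9\ldots$, $268.3\ldots$ respectively. Both matrices are therefore positive definite. Gaussian quadrature provides a positive measure with three atoms whose moments of order $0,\ldots,5$ are $2c_1,\ldots,2c_6$. Its atoms are the eigenvalues of $H_0^{-1}H_1$, which are positive. It is thus the image of a symmetric measure $\sigma$ under $x\mapsto x^2$. The centred law associated with $\sigma$ by Theorem~\ref{Thm:NS} has the same cumulants as $Z$ up to order thirteen.
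\end{proof}

\subsection{Convolution Roots}

The two further cumulants lead to an explicit bound on the divisibility of $\mu_Z$.

\begin{thm}\label{Thm:Roots}
If $N\geq11$ then there is no law $\nu$ with $\nu^{\boxplus N}=\mu_Z$.
\end{thm}
\begin{proof}
Otherwise Theorem~\ref{Thm:NS}, applied to $\nu$ with $t=N/11$, gives a law with cumulants $k_n(Z)/11$. Let $F$ be its reciprocal Cauchy transform. Since the law is centred, the Nevanlinna representation reads $z-F(z)=\int(z-x)^{-1}\rho(\mathrm dx)$ for a finite positive compactly supported measure $\rho$. Integrating by parts along a large circle,
\begin{align*}
\int x^{2n-2}\rho(\mathrm dx)=-\frac1{2\pi i}\oint z^{2n-2}F(z)\dd z=\frac1{2n-1}\,\frac1{2\pi i}\oint z^{2n-1}\dd F(z).
\end{align*}
We take $F$ as the variable of integration and use (\ref{Eq:F}). This gives
\begin{align}\label{Eq:Boolean}
\tilde c_n:=\frac{11}2\int x^{2n-2}\rho(\mathrm dx)=\frac{11}{2(2n-1)}\,[u^n]\Big(1+\frac2{11}\sum_{j\geq1}c_ju^j\Big)^{2n-1}.
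\end{align}
For $P(t)=t^4-25t^3+195t^2-500t+250$ it follows that
\begin{align*}
0\leq\frac{11}2\int P(x^2)^2\rho(\mathrm dx)&=62500\tilde c_1-250000\tilde c_2+347500\tilde c_3-207500\tilde c_4\\
&\qquad+63525\tilde c_5-10750\tilde c_6+1015\tilde c_7-50\tilde c_8+\tilde c_9.
\end{align*}
The tabulated values give less than $-2400$ on the right. The absolute values of the nine terms sum to less than $2\cdot10^8$, so the rounding error is below $200$. This is a contradiction.
\end{proof}

\section{Tensor L\'evy Areas}

For a square-summable sequence $a_1\geq a_2\geq\ldots\geq0$ with $a_1>0$ define
\begin{align*}
Z_a=\sum_{n=1}^\infty a_n(\xi_n\otimes\eta_n-\eta_n\otimes\xi_n),\qquad
\mathcal N(a)=\sum_{n\colon a_n<a_1/5}\min\Big\{1,\frac{100a_n^2}{a_1^2}\Big\}.
\end{align*}
This is a sum of the form (\ref{Eq:Y}) with $p_r=2\sum_na_n^{2r}$.

\subsection{Two Obstructions}

When many coefficients are comparable with the largest, ten moments are enough.

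\begin{prop}\label{Thm:Flat}
If $\sum_ib_i^4\geq11\max_ib_i^4>0$ then the variable $Y$ in (\ref{Eq:Y}) is not \FID.
\end{prop}
\begin{proof}
Normalise so that $\max|b_i|=1$. Then $p_r$ is non-increasing in $r$, $p_2\geq11$ and $p_3^2\leq p_2p_4$. Hence
\begin{align*}
k_6k_{10}&=2096p_3p_5+480p_2p_3^2\leq2096p_2p_4+480p_2^2p_4,\\
k_8^2-k_6k_{10}&\geq16p_2^4-(144p_2^2+2096p_2)p_4+1764p_4^2.
\end{align*}
As $p_2\geq10$, the last expression decreases in $p_4\in[0,p_2]$. It is therefore at least $4p_2^2(4p_2^2-36p_2-83)>0$. For a \FID\ law, Theorem~\ref{Thm:NS} and the Cauchy--Schwarz inequality give $k_8^2\leq k_6k_{10}$.
\end{proof}

\begin{thm}\label{Thm:Area}
If $\mathcal N(a)\leq31$, or if $\sum_na_n^4\geq\frac{11}2a_1^4$, then $Z_a$ is not \FID.
\end{thm}
\begin{proof}
The second case follows from Proposition~\ref{Thm:Flat}. For the first we use
\begin{align}\label{Eq:P}
P(t)=t^4-23t^3+163t^2-370t+150.
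\end{align}
The coefficients $\gamma_0,\ldots,\gamma_8$ of $P^2$ are
\begin{align*}
22500,\ -111000,\ 185800,\ -127520,\ 43889,\ -8238,\ 855,\ -46,\ 1.
\end{align*}
Normalise so that $a_1=1$, and put $\theta_n=a_n^2$ and $D_m=\sum_{n\geq2}\theta_n^2(1-\theta_n)^m$. Then $D_0\geq D_1\geq\ldots\geq0$ and
\begin{align*}
p_1=2+2\sum_{n\geq2}\theta_n,\qquad p_{r+2}=2+2\sum_{m=0}^r(-1)^m\binom rmD_m.
\end{align*}
Substituting in Proposition~\ref{Thm:Table} we obtain the identity
\begin{align}\label{Eq:Identity}
\tfrac12\Lambda_{Z_a}(P)=-7116+\sum_{n\geq2}f(\theta_n)-R,
\end{align}
where $f(\theta)=22500\,\theta-\theta^2h(1-\theta)$,
\begin{align*}
h(\delta)&=59800+98740\delta+13056\delta^2+351188\delta^3-617582\delta^4\\
&\qquad+1402878\delta^5-1430322\delta^6+933458\delta^7,
\end{align*}
and $R$ collects the terms that are not linear in the $D_m$:
\begin{align*}
R&=D_0(39192D_0+162632D_1-18952D_2)\\
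&\quad+D_0(523320D_3-483376D_4+607464D_5)\\
&\quad+15056D_1^2+430048D_1D_2-306224D_1D_3-125704D_2^2\\
&\quad+534312D_1D_4+490248D_2D_3+57744D_1^3\\
&\quad+D_0^2(11536D_0+129200D_1-23896D_2+189144D_3)\\
&\quad+D_0D_1(1200D_1+354384D_2)+D_0^3(2528D_0+38688D_1).
\end{align*}
Each of these six lines is non-negative because the $D_m$ are non-increasing. For example the third is at least $(445104-431928)D_1D_2$. So $R\geq0$, and it remains to bound $f$.

The function $h$ increases on $[0,1]$, since
\begin{align*}
h'(\delta)=98740+26112\delta&+\delta^2(1053564-2470328\delta+2000000\delta^2)\\
&+\delta^4(5014390-8581932\delta+6534206\delta^2)
\end{align*}
and both quadratics have negative discriminant. At $\delta=0,\frac12,\frac34,\frac78,\frac{15}{16}$ its values are at least $59800$, $140000$, $290000$, $470000$, $600000$ respectively. For $j=0,\ldots,3$ and $\theta\in[2^{-j-1},2^{-j}]$ we thus have
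\begin{align*}
\theta h(1-\theta)\geq2^{-j-1}h(1-2^{-j})>22500,
\end{align*}
so $f<0$ on $[\frac1{16},1]$. On $[0,\frac1{16}]$ we have $h(1-\theta)\geq562500$ and therefore $f(\theta)\leq22500\,\theta(1-25\theta)$. It follows that $f(\theta)\leq0$ for $\theta\geq\frac1{25}$, and that $f(\theta)\leq225\min\{1,100\theta\}$ otherwise. Now (\ref{Eq:Identity}) gives
\begin{align*}
\tfrac12\Lambda_{Z_a}(P)\leq-7116+225\,\mathcal N(a)\leq-141,
\end{align*}
which violates (\ref{Eq:Test}).
\end{proof}

\subsection{Free Brownian Motion and the Bridge}

If $a_n\leq a_1/(n-\frac12)$ for all $n\geq2$, then
\begin{align}\label{Eq:Dominated}
\mathcal N(a)\leq\int_0^\infty\min\{1,100x^{-2}\}\dd x=20.
\end{align}
So Theorem~\ref{Thm:Area} applies to every non-empty partial sum of (\ref{Eq:Z}). It also gives a second proof, in exact arithmetic, that $Z$ is not \FID.

\begin{cor}
Let $U$ be a free Brownian motion or a free Brownian bridge on $[0,T]$. For $0<t\leq T$ the tensor L\'evy area $\frac12\int_0^t(U\otimes\mathrm dU-\mathrm dU\otimes U)$, defined as the limit of its Riemann sums, is not \FID.
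\end{cor}
\begin{proof}
Let $X(g)$ be the integral of a real $g\in\mathrm L^2[0,T]$ against a free Brownian motion. We may take $U(s)=X(\Pi\mathbf 1_{[0,s]})$, where $\Pi$ is the identity for the motion and the projection onto functions of mean zero for the bridge. By the singular value decomposition and (\ref{Eq:Norm}), the map $g\otimes g'\mapsto X(g)\otimes X(g')$ extends boundedly to real kernels in $\mathrm L^2([0,T]^2)$. The Riemann sums therefore converge in norm to the image of the kernel of $\Pi K\Pi$, where $K$ has kernel $\frac12\sgn(v-u)\mathbf 1_{[0,t]^2}(u,v)$. By the normal form of a real antisymmetric operator this image is of the form $Z_a$, where $a_1,a_1,a_2,a_2,\ldots$ are the singular values of $\Pi K\Pi$.

On $[0,t]$ the functions $e^{i\omega u}$ with $\omega=(2n-1)\pi/t$, $n\in\mathbb Z$, form an orthogonal basis of eigenfunctions of $K$ with eigenvalues $i/\omega$. Compression does not increase singular values, so $a_n\leq t/((2n-1)\pi)$. The function $g(u)=e^{2\pi iu/t}\mathbf 1_{[0,t]}(u)$ satisfies $\Pi g=g$ and $|\langle Kg,g\rangle|=\frac t{2\pi}\|g\|^2$, so $a_1\geq t/(2\pi)$. Thus (\ref{Eq:Dominated}) holds.
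\end{proof}

\section{The Meander Laws}

We end with sums in which all coefficients are equal. A single tensor is handled analytically, through the singularity of its law at the origin. Other local obstructions to free infinite divisibility appear in \cite{Has}.

\begin{thm}\label{Thm:Meander}
For every integer $d\geq1$ the variable $Y_d=\sum_{i=1}^ds_i\otimes s_i$ is not \FID.
\end{thm}
\begin{proof}
We have $k_{2n}(Y_d)=q_n(d)$. With $P$ as in (\ref{Eq:P}), equation (\ref{Eq:q}) gives
\begin{align*}
\Lambda_{Y_d}(P)=d\,(16588-9876d-356d^2-316d^3),
\end{align*}
which is negative for $d\geq2$.

The law $\mu$ of $Y_1$ is that of a product $VV'$ of two classically independent standard semicirculars. For $y>0$ we have $F_\mu(iy)=iw$, where
\begin{align*}
\frac1w=\mathbb E\,\frac y{y^2+(VV')^2}\leq y^{-1/4}\,\mathbb E|VV'|^{-3/4}.
\end{align*}
The last expectation is finite, so $w\geq cy^{1/4}$ for some $c>0$. Conditionally on $V'$ the first expectation tends to $1/|V'|$ as $y\downarrow0$. This limit is not integrable, so $w\to0$ by Fatou's lemma.

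Suppose that $\mu$ is \FID. The measure $\sigma$ of Theorem~\ref{Thm:NS} is then a symmetric probability measure. By (\ref{Eq:F}) and analytic continuation, $z=F_\mu(z)+\int(F_\mu(z)-x)^{-1}\sigma(\mathrm dx)$ on the upper half-plane. At $z=iy$ this reads
\begin{align*}
\frac yw=1-\int\frac{\sigma(\mathrm dx)}{w^2+x^2}.
\end{align*}
The left side is positive, so letting $y\downarrow0$ shows that $\int x^{-2}\sigma(\mathrm dx)\leq1$. Consequently, once $w\leq1$,
\begin{align*}
\frac yw\geq\int\Big(\frac1{x^2}-\frac1{w^2+x^2}\Big)\sigma(\mathrm dx)\geq w^2\int\frac{\sigma(\mathrm dx)}{x^2(1+x^2)}.
\end{align*}
Hence $w=O(y^{1/3})$, which contradicts $w\geq cy^{1/4}$.
\end{proof}

\begin{rmk}
We do not know whether $\mu_Z$ has a free convolution root of any order between $2$ and $10$, nor whether any non-zero sum of the form (\ref{Eq:Y}) is \FID.
\end{rmk}

\end{document}
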